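# CHATTERING OF THE QUADRATIC PENALTY TECHNIQUE AT JUNCTIONS OF STATE-VARIABLE INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kelley's penalty technique, with parameter $r\to0$, is examined at a junction of a boundary arc and an interior arc of a state constraint of order $p$. The data are assumed smooth, the junction regular with positive multiplier density, and the penalized extremals convergent. For every even $p$ it is shown that the penalized trajectory violates the constraint on a number of separate arcs which tends to infinity. For $p=2$ this number is $\log_3\log(1/r)+O(1)$, and the lengths of the outermost arcs and gaps are found asymptotically.

For locally minimizing penalized controls, under a quadratic growth condition and global regularity assumptions, the number is shown to be bounded for odd $p$ and of exact order $\log(1/r)$ for even $p\ge4$. A convex example of each order $p\ge2$ satisfies all the assumptions.

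## 1. Introduction

The way in which an optimal trajectory joins a state constraint depends on the order $p$ of the constraint. Jacobson, Lele and Speyer [1] showed that the multiplier may have an impulse at a junction. For a regular Hamiltonian, they found that a boundary arc can begin or end with a non-zero impulse only if $p$ is even. Robbins [2] showed, by a third order example, that a boundary arc may also be reached through infinitely many touch points. For $p=1$ and $p=2$, Bonnans and Hermant [3] and Hermant [4] proved that strictly complementary boundary arcs persist under smooth perturbations of the data.

One of the derivations in [1] obtains the impulse as a limit of Kelley's technique [5], in which the squared constraint violation, divided by $2r$, is added to the cost. The penalized problem has no impulses, so its trajectory must build one up by some motion near the junction. In this paper we ask what that motion is. In particular, does the penalized trajectory have the same arcs as its limit when $r$ is small?

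A boundary arc is approximated by one long arc on which the constraint is slightly violated. Let $N_r$ be the number of additional violation arcs near the junction. Let $d_r$ be the distance between the first and last times, near the junction, at which the constraint function vanishes. We prove the following.

| Order | $N_r$ | $d_r$ | Assumptions (Section 2) |
|---|---|---|---|
| $p=1$ | $0$ | $0$ | 1–3 |
| $p=2$ | $\log_3\log(1/r)+O(1)$ | $\sim\text{const}\cdot r^{1/6}$ | 1–3 |
| odd $p\ge3$ | $O(1)$ | $O(r^{1/(2p)})$ | 1–5 |
| even $p\ge4$ | $\asymp\log(1/r)$ | $\asymp r^{2/(4p+5)}$ | 1–5 |

Assumptions 1–3 require smooth data, a regular junction with positive multiplier density, and convergence of the penalized extremals. They already imply $N_r\to\infty$ for every even $p$. Assumptions 4 and 5 add regularity along the whole trajectory, local minimality and quadratic growth. Junctions at which touch points accumulate are not considered.

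In summary, under these assumptions the parity rule of [1] has a counterpart for the penalty technique. The even order junctions, which that rule allows to carry an impulse, are exactly those at which the technique chatters. This includes the ordinary second order junction, although it is stable under smooth perturbations.

## 2. Preliminaries

**Problem (I).** Minimize $\Phi(x(T))$ subject to

$$\dot x=f(x,u),\qquad x(0)=x_0,\qquad S(x(t))\le0\quad(0\le t\le T).\tag{1}$$

Here $S$ is scalar and $u$ may be a vector. With $H=\lambda^Tf$, an extremal $(x,u,\lambda,\mu)$ satisfies (1) and

$$-d\lambda=f_x^T\lambda\,dt+S_x^T\,d\mu,\qquad \lambda(T)=\Phi_x^T,\qquad H_u=0,\tag{2}$$

where $\mu\ge0$ is a measure carried by the contact set $\{t:S(x(t))=0\}$. We fix one such extremal.

**Problem (II).** Let $x_v$ be the response to the control $v$. Minimize

$$P_r(v)=\Phi(x_v(T))+\frac1{2r}\int_0^TS(x_v)_+^2\,dt.\tag{3}$$

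An extremal $(x_r,u_r,\lambda_r)$ of (II) satisfies the state equation and (2), with $d\mu$ replaced by $\eta_r\,dt$, where $\eta_r=S(x_r)_+/r$.

We write $\alpha_\pm=\max(\pm\alpha,0)$ and $n=2p-1$. The letters $c$ and $C$ denote positive constants independent of $r$, and $r$ is always small. The sign $\sim$ means that a ratio tends to one, and $\asymp$ that it lies between two such constants.

**Assumptions**

1. $f$, $\Phi$ and $S$ are $C^\infty$. The time-derivatives $S^{(j)}$ do not depend on $u$ for $j<p$.
2. The time $\tau\in(0,T)$ is a junction: near $\tau$, $S(x(t))=0$ on one side and $S(x(t))<0$ on the other. Near $\tau$, $u$ is continuous, $H_{uu}$ is uniformly positive definite and $S^{(p)}_u\ne0$. There $\mu$ consists of an impulse $\nu\ge0$ at $\tau$ and a continuous density $\eta$ on the boundary arc, whose limit $\eta_0$ at $\tau$ is positive.
3. As $r\to0$, $(x_r,u_r)\to(x,u)$ uniformly and $\eta_r\,dt\to\mu$ weakly-$*$ on $[0,T]$.

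The next two assumptions are used only where stated.

4. $S(x_0)<0$, and on all of $[0,T]$ the control $u$ is continuous and $S^{(p)}_u\neq0$. The contact set consists of finitely many boundary arcs, and every junction in $(0,T)$ satisfies Assumption 2. The measure $\mu$ consists of the junction impulses and a piecewise $C^1$ density $\eta$.
5. Let $J(v)=\Phi(x_v(T))+\int S(x_v)\,d\mu$. On some fixed $L^\infty$ neighborhood of $u$, the control $u_r$ minimizes $P_r$, and $J(v)\ge J(u)+c\|v-u\|_2^2$.

We put

$$a_0=S_u^{(p)}H_{uu}^{-1}\big(S_u^{(p)}\big)^T\Big|_\tau,\qquad b_0=a_0\eta_0,\qquad w=(r/a_0)^{1/(2p)}.\tag{4}$$

Fix a small $\varepsilon>0$. A *violation arc* is a component of $\{t:|t-\tau|\le\varepsilon,\ S(x_r(t))>0\}$. We shall see that one of them, the *main arc*, contains the end of this interval which lies on the boundary arc. The others are called *detached*, and $N_r$ is their number. The diameter of $\{t:|t-\tau|\le\varepsilon,\ S(x_r(t))=0\}$ is $d_r$.

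**Notes**

1. Integral costs and explicit dependence on time are included by adding state variables.
2. The condition $\eta_0>0$ excludes the minimum energy examples of [1], in which the density vanishes.

## 3. Summary of previous results

### 3.1. Junctions and penalties

The junction conditions of [1] are surveyed in [6] and extended in [7]. Part (c) of Lemma 1 below is their parity argument, repeated in our notation. Convergence of the penalty technique was proved by Russell [8] and by Lele and Jacobson [9]. Hintermüller, Schiela and Wollner [10] estimated its rate for elliptic problems. These results concern values and norms, and we know of no earlier count of the violation arcs.

### 3.2. Related equations

For $p=2$, equation (7) below, with constant coefficients, describes a heavy beam on an elastic foundation which cannot carry tension. Lift-off regions for such beams were computed by Tsai and Westmann [11] and by Lin and Adams [12]. Oscillation of solutions of equations of this type is studied in [13]. Sequences of humps of widely separated sizes also occur in a third order thin film equation [14], [15]. The energy argument of Lemma 2 is of the kind used by Bernis [16] to prove compactness of supports. None of these results is assumed in our proofs.

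## 4. The penalized extremal near a junction

### 4.1. A scalar equation

Replace $t$ by $\pm(t-\tau)$, so that the junction is at $0$ and the boundary arc is on its left. Put $y=-S(x)$ and $y_r=-S(x_r)$.

**Lemma 1.** *Let Assumptions 1–3 hold and let $\varepsilon$ be small. On $[-3\varepsilon,\varepsilon]$,*

$$(-1)^py_r^{(2p)}=a_r\eta_r-b_r,\qquad \eta_r=(y_r)_-/r,\tag{5}$$

*where $a_r$ and $b_r$ are continuous and uniformly bounded. Moreover:*

*(a) $a_r$, $b_r$ and $y_r^{(j)}$ $(j\le n)$ converge locally uniformly for $t\neq0$. We have $a_r(t)\to a_0$ as $(r,t)\to0$, and $b_r(t)\to b_0$ as $(r,t,y_r^{(n)}(t))\to0$. For odd $p$, $b_r(t)\to b_0$ as $(r,t)\to0$.*

*(b) The derivatives of $y_r$ up to order $n$ are uniformly bounded. On intervals where $y_r\ge0$, so is each higher derivative.*

*(c) $y$ is smooth on $[0,\varepsilon]$, and $y^{(j)}(0)=0$ for $j<n$. For even $p$, $y^{(n)}(0+)=a_0\nu>0$. For odd $p$, $\nu=0$, $y^{(n)}(0+)=0$ and $y^{(2p)}(0+)=b_0$.*

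*Proof.* We compute in the original time; (5) is unchanged by time reversal. Write $z=(x,\lambda)$. The adjoint equation is linear, so Assumption 3 gives $z_r\to z$ locally uniformly on a punctured neighborhood of $\tau$. Since $\eta_r\ge0$, every limit point of $z_r(t)$ as $(r,t)\to(0,\tau)$ lies on the segment $\Gamma$ joining $z(\tau-)$ to $z(\tau+)$. This segment has direction $(0,S_x^T)$.

If $p=1$, then $H_u=0$ and the continuity of $u$ give $\nu=0$. If $p\ge2$, then $S_xf$ is independent of $u$, so $H_u$ and $H_{uu}$ at $u(\tau)$ are constant along $\Gamma$. In both cases the equation $H_u=0$ has a smooth solution $\hat u(z)$ near $\Gamma$, and $u_r=\hat u(z_r)$, $u=\hat u(z)$ near $\tau$.

Let $\bar H(z)=H(x,\lambda,\hat u(z))$ and $\{F,G\}=F_x\cdot G_\lambda-F_\lambda\cdot G_x$. Along a penalized extremal,

$$\dot F=\{F,\bar H\}+\eta_r\{F,S\}.$$

Define $F_0=-S$ and $F_{j+1}=\{F_j,\bar H\}$. For $j<p$, $F_j=-S^{(j)}$ depends only on $x$. Since $\bar H_{\lambda\lambda}=-f_uH_{uu}^{-1}f_u^T$, we have

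$$\{F_{p-1},F_p\}=-a,\qquad a(z)=S_u^{(p)}H_{uu}^{-1}\big(S_u^{(p)}\big)^T.$$

By Jacobi's identity, if all the $\{F_i,F_j\}$ with $i+j=k-1$ vanish, then those with $i+j=k$ agree up to alternating signs. For $k<n$, one of the latter has $i,j<p$ and so vanishes. By induction,

$$\{F_j,S\}=0\quad(j<n),\qquad \{F_n,S\}=(-1)^pa.\tag{6}$$

Hence $y_r^{(j)}=F_j(z_r)$ for $j\le n$, and for all $j$ on intervals where $\eta_r=0$. Equation (5) follows, with $a_r=a(z_r)$, $b_r=b(z_r)$ and $b=-(-1)^pF_{2p}$. This also proves (b).

On the boundary arc, $F_j=0$ for $j\le n$ and $b=a\eta$. Along $\Gamma$, $a=a_0$, so by (6) the $F_j$ with $j<n$ vanish and $F_n$ changes at a constant non-zero rate. Thus the only point of $\Gamma$ at which $F_n=0$ is its end on the boundary arc, where $b=b_0$.

In the new time variable, $y^{(n)}(0+)=(-1)^pa_0\nu$. If $\nu=0$, then $y^{(2p)}(0+)=-(-1)^pb_0$. Since $y>0$ for $t>0$, part (c) follows. Part (a) follows from the description of $\Gamma$, which is a single point when $p$ is odd. ∎

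For an origin $t_r$, to be chosen below, define $Y$ by $y_r(t_r+ws)=b_0w^{2p}Y(s)$. Then $\eta_r=\eta_0Y_-$, and

$$(-1)^pY^{(2p)}=AY_--B,\qquad A=a_r/a_0,\quad B=b_r/b_0.\tag{7}$$

We have $|B|\le\beta$ for some constant $\beta$. After decreasing $\varepsilon$, we have $\frac12\le A\le2$ everywhere. We also have $\frac12\le B\le2$ wherever $|y_r^{(n)}|$ is below a fixed small level, and everywhere if $p$ is odd.

Put $[Y](s)=\max_{j\le n}|Y^{(j)}(s)|$, and

$$Q[Y]=\sum_{j=0}^{p-1}(-1)^jY^{(p-1-j)}Y^{(p+j)},\qquad Q'=(Y^{(p)})^2+Y(B-AY_-).\tag{8}$$

When $\frac12\le A,B\le2$,

$$Y(B-AY_-)\ge\tfrac12|Y|-4.\tag{9}$$

We also use an interpolation inequality. If $E=\int\big((\psi^{(p)})^2+|\psi|\big)\le1$ on an interval of length one, then

$$\max|\psi|\le CE^{2p/(2p+1)}.\tag{10}$$

To obtain it, apply $\max|\psi|\le C(h^{-1}\|\psi\|_1+h^{p-1/2}\|\psi^{(p)}\|_2)$ on subintervals of length $h=E^{1/(2p+1)}$.

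### 4.2. The end of the main arc

**Lemma 2.** *There are $\delta,K>0$, depending only on $p$, with the following property. Let $R\ge1$, and let $Y$ solve (7) on $[s-R,s+R]$ with $\frac12\le A,B\le2$ and $|Y|\le\delta R^{2p}$. Then $[Y](s)\le K$.*

*Proof.* For $\rho\le R$, put $\psi(\sigma)=\rho^{-2p}Y(s+\rho\sigma)$ and $\theta(\rho)=\max_{[-1,1]}|\psi|$. Let $\chi$ be a cut-off function supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Multiply (7) by $\chi^{2p}\psi$, integrate by parts $p$ times, and use (9). The intermediate derivatives are absorbed by the standard inequality

$$\int\chi^{2j}(\psi^{(j)})^2\le\alpha\int\chi^{2p}(\psi^{(p)})^2+C_\alpha\int_{-1}^1\psi^2\qquad(j<p,\ \alpha>0).$$

The result is

$$\int_{-1/2}^{1/2}\big((\psi^{(p)})^2+|\psi|\big)\le C\big(\theta(\rho)^2+\rho^{-2p}\big).$$

When the right side is at most one, (10) gives

$$\theta(\rho/2)\le C\big(\theta(\rho)^2+\rho^{-2p}\big)^{2p/(2p+1)}.$$

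Since $4p/(2p+1)>1$, we can choose $\delta$ small and $\rho_0\ge2$ large so that $\theta(\rho)\le\delta$ and $\rho\ge\rho_0$ imply $\theta(\rho/2)\le\delta$. Repeated halving, starting from $\rho=R$, gives $|Y|\le\delta\rho_0^{2p}$ on $[s-1,s+1]$. Equation (7) then bounds $Y^{(2p)}$ there, and interpolation bounds $[Y](s)$. ∎

Let $t_r$ be the first time in $[-2\varepsilon,\varepsilon]$ at which $[Y]=K+1$. For fixed $\varepsilon'\in(0,\varepsilon)$, Lemma 2 with $R=\varepsilon'/(2w)$ gives $[Y]\le K$ for $-2\varepsilon\le t\le-\varepsilon'$. At any fixed $t>0$, $Y\to\infty$. Hence $t_r$ exists and $t_r\to0$. On $[-2\varepsilon,t_r]$ we have $y_r^{(j)}=O(w^{2p-j})$ for $j\le n$.

Call $R>0$ *admissible* if $t_r+wR\le\varepsilon$ and $\frac12\le B\le2$ on $[0,R]$.

**Lemma 3.** *Under Assumptions 1–3 there are constants $s_0$ and $R_1\ge2$ such that:*

*(a) $y_r<0$ on $[-\varepsilon,t_r-ws_0]$.*

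*(b) On each fixed bounded $s$-interval, $[Y]$ and the number of zeros of $Y$ are bounded.*

*(c) If $R\ge R_1$ is admissible, then $Y$ has at most $C\log R$ zeros in $[0,R]$, and*

$$\max_{[0,R]}|Y|>\delta R^{2p},\qquad Q(R)\ge cR^{2p+1}.\tag{11}$$

*Proof.* (a) Otherwise there are $r_k\to0$ and $s_k\to-\infty$ with $Y(s_k)\ge0$. A subsequence of the translates $Y(s_k+\cdot)$ converges to a solution $Y_\infty$ of (7) on the whole line, with bounded derivatives. By Lemma 1(a), its coefficients $A$ and $B$ are positive constants.

The function $Z=AY_\infty+B$ satisfies $(-1)^pZ^{(2p)}=-A\min(Z,B)$, so

$$Q[Z]'=(Z^{(p)})^2+AZ\min(Z,B)\ge0.$$

Since $Q[Z]$ is bounded, $Z\min(Z,B)$ is integrable. Hence $Z$ and its derivatives up to order $n$ tend to zero at $\pm\infty$. So $Q[Z]\equiv0$ and $Z\equiv0$. This gives $Y_\infty=-B/A<0$, a contradiction.

(b) Gronwall's inequality bounds $[Y]$, and so $A,B\to1$ on the interval. Each zero therefore has a neighborhood of fixed size on which $Y^{(2p)}\ne0$. By Rolle's theorem, this neighborhood contains at most $2p$ zeros.

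(c) On $[-R,0]$ we have $|Y|\le K+1\le\delta R^{2p}$, while $[Y](0)>K$. Lemma 2 gives the first inequality in (11). Applying (10) to $R^{-2p}Y(R\sigma)$ then gives

$$\int_0^R\big((Y^{(p)})^2+|Y|\big)\ge cR^{2p+1}.$$

With (8) and (9), this gives the second inequality when $R_1$ is large.

Suppose that $[R',R'+h]\subset[R_1,R]$ contains $6p$ zeros. Divide them into three consecutive groups of $2p$. By Rolle's theorem, $Y^{(n)}$ vanishes within the span of the first group and within the span of the last. Since $(-1)^pY^{(n)}+2s$ is non-decreasing, $|Y^{(n)}|\le2h$ on the span of the middle group. Every lower derivative has a zero there, so $|Y^{(j)}|\le2h^{2p-j}$ there. Thus $Q\le Ch^{2p+1}$ at such a point, and (11) gives $h\ge cR'$. Each dyadic interval therefore contains a bounded number of zeros. ∎

Let $t_*=t_r+ws_*$ be the last zero of $y_r$ in $[-\varepsilon,\varepsilon]$, and put $t'=\max(t_*,0)$. By Lemma 3(a) and uniform convergence, all the zeros tend to $0$. Thus the main arc exists, and for small $r$ neither $N_r$ nor $d_r$ depends on the choice of $\varepsilon$.

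### 4.3. Accuracy on the interior arc

This subsection is needed only for $p\ge3$.

**Lemma 4.** *Let $p\ge3$ and let Assumptions 1–5 hold. Put $e=r^{1/2}$ for odd $p$, and $e=r^{3/10}$ for even $p$. Then*

$$|y_r^{(j)}-y^{(j)}|\le Ce\quad\text{on }[t',\varepsilon],\qquad j\le n,\tag{12}$$

*where derivatives at $0$ are taken from the right.*

*Proof.* We have $\|y_r-y\|_\infty\le C\|u_r-u\|_2$. On $[t',\varepsilon]$, $y_r-y$ is bounded in every $C^k$. By interpolation, it suffices to prove $\|u_r-u\|_2=O(r^\alpha)$ with $\alpha>1/2$ for odd $p$, and with $\alpha>3/10$ for even $p$.

*Even $p$.* Since $P_r(u_r)\le P_r(u)$, we have $\Phi(x_r(T))\le\Phi(x(T))$. Also $\int S(x_r)_+\,dt=r\int\eta_r\,dt\le Cr$. Hence Assumption 5 gives

$$c\|u_r-u\|_2^2\le\int S(x_r)_+\,d\mu\le Cr+\sum_i\nu_iS(x_r(\tau_i))_+,\tag{13}$$

where the sum is over the junctions. Comparing $y_r(0)$ with its mean over $[-h,h]$, we obtain

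$$y_r(0)\ge-Cr/h-h^2\max_{[-h,h]}|y_r''|.\tag{14}$$

Take $h=r^{1/3}$ at each junction. Then (13) gives $\alpha=1/3$.

*Odd $p$.* Here $d\mu=\eta\,dt$, and we use the original time. Extend $\eta$ by constants outside $[0,T]$, and let $\varphi\ge0$ be its mollification at scale $w$. Then $\varphi=0$ near $t=0$, and

$$\|\varphi-\eta\|_2^2\le Cw,\qquad\|\varphi^{(p)}\|_2^2\le Cw^{1-2p},\qquad\|\varphi^{(p)}\|_\infty\le Cw^{-p}.$$

Since $S_u^{(p)}\ne0$, the implicit function theorem and Gronwall's inequality give a control $v$, differing from $u$ in the direction $(S_u^{(p)})^T$, such that

$$S^{(p)}(x_v,v)=S^{(p)}(x,u)+r\varphi^{(p)},\qquad\|v-u\|_\infty\to0,\qquad\|v-u\|_2^2\le Cr^2w^{1-2p}\le Crw.$$

It follows that $S(x_v)=S(x)+r\varphi$. As $J$ is stationary at $u$, $J(v)\le J(u)+Crw$. Therefore

$$P_r(v)\le J(u)+Crw-r\int\varphi\eta+\tfrac r2\|\varphi\|_2^2\le J(u)-\tfrac r2\|\eta\|_2^2+Crw.$$

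The pointwise inequality $S_+^2/(2r)-S\eta\ge-r\eta^2/2$ gives $P_r(u_r)\ge J(u_r)-\frac r2\|\eta\|_2^2$. Since $P_r(u_r)\le P_r(v)$, Assumption 5 yields $\|u_r-u\|_2^2\le Crw$. Thus $\alpha=\frac12+\frac1{4p}$. ∎

## 5. Constraints of odd order

**Theorem 1.** *If $p=1$ and Assumptions 1–3 hold, then $N_r=d_r=0$ for small $r$. If $p\ge3$ is odd and Assumptions 1–5 hold, then $N_r=O(1)$ and $d_r=O(r^{1/(2p)})$.*

*Proof.* For $p=1$, we have $y_r'\ge0$ at the first zero, and $y_r''=b_r>0$ wherever $y_r\ge0$. So there is no second zero.

Let $p\ge3$. By Lemma 3(a) and (b), it suffices to bound $R=\max(1,s_*)$. Put $\ell=wR$, which tends to zero, and $\psi(\sigma)=R^{-2p}Y(R\sigma)$. Then $\psi^{(2p)}=B-AY_-$, and $Y_-=0$ for $\sigma\ge1$. Taylor's formula at $0$ and the inequality $\psi(2)>0$ bound $\int_0^1AY_-\,d\sigma$. Hence $\psi$ is bounded in $C^n$ on bounded intervals, and $y_r^{(n)}(t_*)=O(\ell)$.

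We claim that $t_*=O(\ell)$. If $t_*\ge0$, then $y^{(n)}(t_*)=(b_0+o(1))t_*$. If $t_*<0$, then $y_r^{(n)}(0)=y_r^{(n)}(t_*)+(b_0+o(1))|t_*|$, while $y^{(n)}(0)=0$. In both cases (12) proves the claim. Hence also $t_r=O(\ell)$.

Suppose that $R\to\infty$ along a sequence. Passing to a subsequence, we have $-t_r/\ell\to\sigma_0$, $\psi\to\psi_\infty$ in $C^{n-1}_{\rm loc}$, and $AY_-\,d\sigma\to m$ weakly. Then $\psi_\infty=0$ for $\sigma\le0$, and $\psi_\infty^{(2p)}=1-m$. Since $\int\psi_-=R^{-2p}\int Y_-\,d\sigma\to0$ on bounded intervals, $\psi_\infty\ge0$. The measure $m$ vanishes where $\psi_\infty>0$. By the definition of $s_*$ and by (11),

$$\psi_\infty(1)=0,\qquad\max_{[0,1]}\psi_\infty\ge\delta.\tag{15}$$

Since $e/\ell^p=O(R^{-p})\to0$, (12) and Lemma 1(c) give

$$\psi_\infty^{(p)}(\sigma)=(\sigma-\sigma_0)^p/p!\qquad\text{for }\sigma>\max(1,\sigma_0).$$

Let $\psi_0=(\sigma-\sigma_0)_+^{2p}/(2p)!$, and let $m_0$ be Lebesgue measure on $(-\infty,\sigma_0)$. The difference $\Delta=\psi_\infty-\psi_0$ vanishes near $-\infty$, its $p$-th derivative has compact support, and $(-1)^p\Delta^{(2p)}=m-m_0$. Therefore

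$$\int(\Delta^{(p)})^2=\int\Delta\,d(m-m_0)=-\int\psi_\infty\,dm_0-\int\psi_0\,dm\le0.$$

So $\psi_\infty=\psi_0$. This function is non-decreasing, which contradicts (15). ∎

## 6. Constraints of even order

Throughout this section $p$ is even and Assumptions 1–3 hold. Thus $Y^{(2p)}=AY_--B\ge-\beta$. We follow the trajectory from the end of the main arc towards the interior arc.

### 6.1. A single rebound

Let $U$ be the solution of

$$U^{(2p)}=U_-,\qquad U(0)=0,\quad U'(0)=-1,\quad U^{(j)}(0)=0\quad(2\le j\le n).\tag{16}$$

It is negative for small $\sigma>0$, so $U^{(j)}>0$ on $(0,\infty)$ for $2\le j\le n$. Hence $U$ has exactly one positive zero $\sigma_U$, and $U^{(j)}(\sigma_U)>0$ for $1\le j\le n$.

Call $s\ge0$ a *launch point of strength* $\gamma>0$ if

$$Y^{(n)}(s)=\gamma,\qquad0\le Y^{(j)}(s)\le\gamma^{2p-j}\quad(j<n).$$

**Lemma 5.** *There are $\gamma_*$ and $C_*$ such that the following holds for small $r$. Let $s<s_*$ be a launch point of strength $\gamma\ge\gamma_*$. Then there are $s<s'<s''\le s+C_*\gamma$ such that $Y>0$ on $(s,s')$, $Y<0$ on $(s',s'')$ and $Y(s'')=0$. The point $s''$ is a launch point, and its strength $\gamma'$ satisfies*

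$$\gamma^n/C_*\le\gamma'\le C_*\gamma^n,\qquad[Y](s'')\le C_*\gamma'.$$

*Put $V=-Y'(s')$. As $r\to0$ and $\gamma\to\infty$,*

$$s''-s'\to\sigma_U,\qquad\gamma'\sim VU^{(n)}(\sigma_U)\sim\int_{s'}^{s''}Y_-.$$

*If in addition $[Y](s)=O(\gamma)$, then $s'-s\sim2p\gamma$ and $V\sim(2p)^{n-1}\gamma^n/n!$.*

*Proof.* It suffices to argue along sequences with $r\to0$ and $\gamma\to\infty$. The function $Y$ is positive just after $s$; let $s'$ be its next zero. Then $Y^{(n)}$ vanishes somewhere in $(s,s')$, since otherwise $Y$ would be increasing there. Hence $|Y^{(n)}|\le\beta(s'-s)$ on $[s,s']$, and in particular $(s'-s)/\gamma\ge1/\beta$. Since $w(s'-s)\le t_*-t_r\to0$, Lemma 1(a) gives $B\to1$ uniformly on $[s,s']$.

The function $\psi(\sigma)=\gamma^{-2p}Y(s+\gamma\sigma)$ has bounded initial data and satisfies $\psi^{(2p)}=-B$ up to its zero $(s'-s)/\gamma$. So this zero is bounded. Along a subsequence, $\psi$ and its derivatives converge, up to that zero, to those of

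$$\Pi(\sigma)=\sum_{j<n}\frac{\alpha_j\sigma^j}{j!}+\frac{\sigma^n}{n!}-\frac{\sigma^{2p}}{(2p)!},\qquad0\le\alpha_j\le1.$$

By Descartes' rule, $\Pi$ has exactly one positive root, and it is simple. Therefore $s'-s\asymp\gamma$, $V\asymp\gamma^n$, and $Y^{(j)}(s')=O(\gamma^{2p-j})=o(V)$ for $j\ge2$. If $[Y](s)=O(\gamma)$, all the $\alpha_j$ vanish. The root is then $2p$, and $\Pi'(2p)=-(2p)^{n-1}/n!$.

Now $W=Y(s'+\cdot)/V$ satisfies $W^{(2p)}=AW_--B/V$. Its initial data tend to those of (16), and $A\to1$. Hence $W\to U$ in $C^n$ on bounded intervals. The zeros $0$ and $\sigma_U$ of $U$ are simple. So the next zero $s''$ satisfies $s''-s'\to\sigma_U$ and $Y^{(j)}(s'')\sim VU^{(j)}(\sigma_U)$ for $1\le j\le n$. Together with $\int_0^{\sigma_U}U_-=U^{(n)}(\sigma_U)$, this gives the remaining assertions. ∎

We take $C_*\ge2$ and $\gamma_*\ge C_*$, so that $\gamma'\ge2\gamma$.

### 6.2. The two stages of the oscillation

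Fix a large constant $\Lambda$, and let $\hat s$ be the first $s\ge1$ at which $Y^{(n)}(s)=\Lambda s$. By Lemma 3(b), we may suppose that $\hat s\ge R_1$. At any fixed small $t>0$, $b_0wY^{(n)}=y_r^{(n)}(t)$ exceeds $a_0\nu/2$, while $b_0w\Lambda s\to b_0\Lambda t$. Hence $\hat s$ exists and $w\hat s\to0$.

*The first stage.* On $[0,\hat s]$ we have $|Y^{(n)}|\le C(1+s)$. So $y_r^{(n)}\to0$ there, and $\hat s$ is admissible. Integration gives

$$\max_{[0,s]}|Y^{(j)}|\le Cs^{2p-j},\qquad\int_0^sY_-\le Cs\qquad(1\le s\le\hat s,\ j\le n).\tag{17}$$

On $[0,s]$ the function $Y_-$ has Lipschitz constant at most $Cs^n$ and integral at most $Cs$. Hence

$$\max_{[0,s]}Y_-\le Cs^p\qquad(1\le s\le\hat s).\tag{18}$$

**Lemma 6.** *There is a constant $\Theta$ such that $Y$ takes both signs on $[R,\Theta R]$ whenever $R_1\le R\le\hat s/\Theta$.*

*Proof.* If $Y\ge0$ on this interval, then $Y^{(2p)}\le-\frac12$ there. By (17),

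$$Y(\Theta R)\le\Big(C\Theta^n-\frac{(\Theta-1)^{2p}}{2\,(2p)!}\Big)R^{2p},$$

which is negative for large $\Theta$. If $Y\le0$ on the interval, then (17) and (18) give

$$\max_{[0,\Theta R]}|Y|\le CR^{2p}+C(\Theta R)^p.$$

For large $\Theta$ this contradicts (11). ∎

*The second stage.* We show that $2\hat s$ is a launch point. In this paragraph $C_1$ denotes constants independent of $\Lambda$. Since $Y^{(n)}+\beta s$ is non-decreasing, $Y^{(n)}\ge(\Lambda-\beta)\hat s$ on $[\hat s,2\hat s]$. In particular, $Y$ has at most $n$ zeros there. Put $\gamma_0=Y^{(n)}(2\hat s)$. On $[0,2\hat s]$,

$$-C_1\hat s\le Y^{(n)}\le\gamma_0+2\beta\hat s.$$

Taylor's formula at $0$ gives, for $j<n$,

$$\Big(\frac{\Lambda-\beta}{(n-j)!}-C_1\Big)\hat s^{\,2p-j}\le Y^{(j)}(2\hat s)\le C_1\gamma_0\hat s^{\,n-j}.$$

Since $\hat s\le\gamma_0/(\Lambda-\beta)$, a large $\Lambda$ makes $2\hat s$ a launch point of strength $\gamma_0\ge\gamma_*$.

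Apply Lemma 5 repeatedly, as long as a zero of $Y$ remains to the right. This produces $M\ge0$ detached arcs and strengths $\gamma_0,\dots,\gamma_M$. The number $M$ is finite because the strengths at least double.

The time of the last launch point tends to $0$, and $y_r$ is positive after it. So at a fixed $t>0$,

$$y_r^{(n)}(t)=b_0w\gamma_M+O(t)+o(1).$$

Let $r\to0$ and then $t\to0$. Lemma 1(c) gives

$$\gamma_M\sim\frac{\nu}{\eta_0w}.\tag{19}$$

Lemmas 3 and 6 count the arcs of the first stage. Adding those of the second, we have

$$M+c\log\hat s-C\le N_r\le M+C\log\hat s+C.\tag{20}$$

**Theorem 2.** *If $p$ is even and Assumptions 1–3 hold, then $N_r\to\infty$ as $r\to0$.*

*Proof.* Suppose that $N_r$ is bounded along a sequence. By (20), so are $M$ and $\hat s$. Lemma 3(b) then bounds $\gamma_0$, and Lemma 5 bounds $\gamma_M$. This contradicts (19). ∎

The two stages contribute very differently. We now show that the first has bounded length when $p=2$. Under Assumptions 4 and 5, the second contains no rebound when $p\ge4$.

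### 6.3. Second order constraints

Let $\xi\approx2.365$ be the least positive root of $\tan\xi+\tanh\xi=0$. Put

$$g=\big(\tfrac83\sinh\xi\,\sin\xi\big)^{1/2}\approx3.140,\qquad l_k=\frac wg\Big(\frac{g\nu}{\eta_0w}\Big)^{3^{-k}}.\tag{21}$$

Thus $l_k$ is a constant multiple of $r^{(1-3^{-k})/4}$. Number the detached arcs $0,1,2,\dots$, starting with the one nearest the interior arc.

**Theorem 3.** *Let $p=2$ and let Assumptions 1–3 hold. Then*

$$N_r=\log_3\log(1/r)+O(1),\qquad d_r\sim4l_1.$$

*For each fixed $k\ge0$, arc $k$ has length $\sim\sqrt2\,\xi w$, and the integral of $\eta_r$ over it is $\sim\eta_0l_k$. For each fixed $k\ge1$, the gap between arcs $k-1$ and $k$ has length $\sim4l_k$.*

*Proof.* Suppose that $R_1\le R\le\hat s/\Theta^3$. By Lemma 6, $Y$ is successively positive, negative and positive at three points of $[R,\Theta^3R]$. So it has a negative local minimum at some $s$ in this interval. There $Y'=0$, and (11), (17) and (18) give

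$$cs^5\le Q(s)=Y'Y''-YY'''=Y_-Y'''\le Cs^3.$$

Hence $R\le s\le C$. This shows that $\hat s$ is bounded. Consequently $\gamma_0$ is bounded and $N_r=M+O(1)$.

By Lemma 5, $|\log\gamma_{j+1}-3\log\gamma_j|\le\log C_*$. Summing, we obtain

$$|3^{-M}\log\gamma_M-\log\gamma_0|\le\tfrac12\log C_*\le\tfrac12\log\gamma_0.$$

Thus $3^M\asymp\log\gamma_M\asymp\log(1/r)$, by (19). This proves the formula for $N_r$.

With $\zeta=\sigma/\sqrt2$, the solution of (16) on $[0,\sigma_U]$ is

$$U=-\frac{\cosh\zeta\,\sin\zeta+\sinh\zeta\,\cos\zeta}{\sqrt2},\qquad U'''=\sinh\zeta\,\sin\zeta.$$

Hence $\sigma_U=\sqrt2\,\xi$. Let $j=M-k$ with $k\ge1$ fixed. Then $\gamma_j\to\infty$, and $[Y]=O(\gamma_j)$ at the corresponding launch point. By Lemma 5, the next gap has length $\sim4w\gamma_j$, and $V\sim\frac83\gamma_j^3$. Therefore

$$g\gamma_{j+1}\sim(g\gamma_j)^3.$$

Starting from (19) and taking cube roots $k$ times, we obtain $w\gamma_{M-k}\sim l_k$. Since $\eta_r\,dt=\eta_0wY_-\,ds$, Lemma 5 gives the assertions about the arcs and gaps. Finally, the part of $d_r$ other than the outermost gap is at most $Cw(1+\sum_{j\le M-2}\gamma_j)=O(l_2)=o(l_1)$. ∎

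Note that $\eta_0l_0=\nu$. The whole impulse is delivered, in the limit, by arc $0$. This arc is separated from all the others by a gap of order $r^{1/6}$, which is much longer than the natural width $r^{1/4}$ of the layer.

### 6.4. Higher even orders

**Theorem 4.** *Let $p\ge4$ be even and let Assumptions 1–5 hold. Then*

$$N_r\asymp\log(1/r),\qquad d_r\asymp r^{2/(4p+5)},\qquad\|u_r-u\|_2\asymp r^{(2p+1)/(4p+5)}.$$

*Proof.* By Theorem 2 and Lemma 3(b), $t_*>t_r$. Put

$$\rho_r=r^{2/(4p+5)},\qquad D=t'-t_r+w+e^{1/3},\qquad h=D^{3/2},$$

where $e=r^{3/10}$. Then $D\to0$. Since $p\ge4$, we have $w+e^{1/3}=o(\rho_r)$.

Let $dm=a_r\eta_r\,dt$ on $[t_r,\varepsilon]$; this measure is carried by $[t_r,t_*]$. For $0\le t-t_r\le CD$ and $j\le n$, Taylor's formula gives

$$y_r^{(j)}(t)=\int_{t_r}^t\frac{(t-\sigma)^{n-j}}{(n-j)!}\,dm(\sigma)+O(D^{2p-j}).\tag{22}$$

*Step 1: the multiplier is concentrated.* Put $I_k=\int(t'-\sigma)^k\,dm$. Comparing (22) with (12) and Lemma 1(c), we find

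$$I_k=a_0\nu\,t'^k+O(D^{k+1}+t'^{\,k+1}),\qquad k=0,1,2.$$

Thus $I_0\to a_0\nu$. Since $I_1\le DI_0$, we have $t'=O(D)$, and so $t_r=O(D)$. It follows that

$$\int\sigma^2\,dm=t'^2I_0-2t'I_1+I_2\le Ch^2.\tag{23}$$

By Chebyshev's inequality, there is a constant $K_1$ with $m([-K_1h,K_1h])\ge a_0\nu/2$.

In (22) with $j=2$, we have $(t-\sigma)^{n-2}\le CD^{n-4}(t^2+\sigma^2)$. Hence, for each fixed $K_2$,

$$|y_r''(t)|\le C(K_2)\,D^{2p-2}\qquad(|t|\le2K_2h).\tag{24}$$

For $t<t_r$ this follows instead from $y_r''=O(w^{2p-2})$.

*Step 2: a lower bound for $D$.* At some $t_1$ with $|t_1|\le K_1h$, we have $\eta_r(t_1)\ge c_1/h$, where $c_1>0$ is a constant. To the left of $t_r$, $\eta_r$ is bounded. By (23), each of the intervals $\pm[K_2h,2K_2h]$ therefore contains a point at which

$$\eta_r\le\frac{C}{K_2^3h}+C.$$

Choose $K_2>K_1$ so large that this is at most $c_1/(2h)$ for small $r$. Then $y_r\ge-c_1r/(2h)$ at these two points, while $y_r(t_1)\le-c_1r/h$. The second divided difference of $y_r$ at the three points is at least $cr/h^3$. By (24),

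$$r\le CD^{2p-2}h^3=CD^{(4p+5)/2},\qquad\text{so that}\quad D\ge c\rho_r.$$

Hence $t'-t_r\sim D$. Since $t_*\ge-K_1h$, also $t_*-t_r\sim D$.

*Step 3: there is no rebound in the second stage.* If $M\ge1$, then Lemma 5 and (19) give $s_*\le C\gamma_{M-1}\le Cw^{-1/n}$. Then

$$D\le Cw^{1-1/n}\le Cr^{(p-1)/(p(2p-1))}=o(\rho_r),$$

because $(p-1)(4p+5)>2p(2p-1)$. This contradicts Step 2. So $M=0$ and $s_*\le2\hat s$, and hence $w\hat s\ge D/3$.

By (17), $m([t_r,t_r+w\hat s])=O(w\hat s)\to0$. Hence $t_r+w\hat s\le K_1h$. It follows that $w\hat s\asymp D$, and that $[t_r,t_r+D/4]$ lies in the boundary arc.

*Step 4: an upper bound for $D$.* The number $D/(4w)\le\hat s$ is admissible. By (11), $\max|y_r|\ge cD^{2p}$ on $[t_r,t_r+D/4]$. Since $w=o(D)$, Taylor's formula and the Cauchy–Schwarz inequality give $\int(y_r^{(p)})^2\ge cD^{2p+1}$ over this interval. There $y^{(p)}=0$, so $|y_r^{(p)}|\le C(|x_r-x|+|u_r-u|)$. Thus

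$$\|u_r-u\|_2^2\ge cD^{2p+1}.\tag{25}$$

By Step 2, $(r/D^{2p-2})^{1/3}\le Ch$. Using this length in (14), together with (24), we obtain

$$y_r(0)\ge-Cr^{2/3}D^{(2p-2)/3}.$$

These estimates hold at every junction. Let $\bar D$ be the largest of the corresponding values of $D$. Since $\bar D^{2p-2}\ge cr$, (13) and (25) give

$$c\bar D^{2p+1}\le\|u_r-u\|_2^2\le Cr^{2/3}\bar D^{(2p-2)/3}.$$

Hence $\bar D\le C\rho_r$. So $D\asymp\rho_r$ at every junction, and $\|u_r-u\|_2^2\asymp\rho_r^{2p+1}$.

Finally, $\log\hat s\asymp\log(\rho_r/w)\asymp\log(1/r)$, and (20) gives the estimate for $N_r$. By Lemmas 3(a) and 6, the first zero of $y_r$ is $t_r+O(w)$. Hence $d_r\sim D$. ∎

## 7. A convex problem of any order

We show that Assumptions 1–5 can be satisfied for every $p\ge2$. Consider the problem

$$\text{Minimize }\int_0^2\Big(\frac{u^2}2-x_1\Big)dt\quad\text{subject to}\quad x_1^{(p)}=u,\quad x_1\le0,$$

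with free terminal state. Let $\nu=1$ for even $p$ and $\nu=0$ for odd $p$. Take the initial state from the trajectory

$$x_1(t)=(-1)^p\left[\frac{(1-t)_+^{2p}}{(2p)!}-\nu\,\frac{(1-t)_+^{2p-1}}{(2p-1)!}\right].$$

Let $\mu$ be Lebesgue measure on $[1,2]$ plus an impulse $\nu$ at $t=1$. Then

$$u(t)=\int_t^2\frac{(\sigma-t)^{p-1}}{(p-1)!}\,\big(d\sigma-d\mu(\sigma)\big),\tag{26}$$

which is the stationarity condition (2). Hence $J(v)=J(u)+\frac12\|v-u\|_2^2$. Assumptions 1, 2 and 4 hold, with $\tau=1$ and $a_0=\eta_0=1$. The functional $P_r$ is strongly convex and has a unique minimizer $u_r$. It satisfies (26) with $\eta_r\,d\sigma$ in place of $d\mu$.

It remains to verify convergence. The inequality $P_r(u_r)\le P_r(u)$ bounds $\|u_r\|_2$ and shows that $S(x_r)_+\to0$ in $L^2$. By equicontinuity this convergence is uniform. Therefore

$$\tfrac12\|u_r-u\|_2^2\le\int S(x_r)_+\,d\mu\to0.$$

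For small $r$, $\eta_r$ vanishes on $[0,\frac12]$. Formula (26) for $u_r$, on $[0,\frac14]$, then bounds $\int\eta_r$. Every weak-$*$ limit of $\eta_r\,dt$ satisfies (26), and so equals $\mu$. The $u_r$ are uniformly Lipschitz, and so converge uniformly. Thus Assumptions 3 and 5 hold.

For $p=2$, the optimal trajectory consists of two polynomial arcs. The penalized trajectory has $\log_3\log(1/r)+O(1)$ detached arcs. With constants rounded, the outer ones have asymptotic length $3.34\,r^{1/4}$, and the first three gaps have asymptotic lengths

$$1.87\,r^{1/6},\qquad1.45\,r^{2/9},\qquad1.33\,r^{13/54}.$$

For $p=3$, the number of detached arcs is bounded. For $p=4$, it is of order $\log(1/r)$. The arcs then extend over an interval of order $r^{2/21}$, and the $L^2$ error in the control is of order $r^{3/7}$.

## 8. Conclusions

We have described how the quadratic penalty technique produces the impulse at a regular junction with positive multiplier density. For a second order constraint it does so through an unbounded sequence of rebounds. On the scale of the layer, the strength of each is proportional to the cube of the one before. Under the further Assumptions 4 and 5, the oscillation grows only geometrically for higher even orders, and there are boundedly many extra arcs for odd orders.

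Since $\log_3\log(1/r)$ grows very slowly, few of the second order rebounds will be visible in a computation. The first gap is the important one: it makes an ordinary junction look like a boundary arc with an isolated touch point beside it. An arc structure read from a penalized solution may therefore be wrong for all small values of $r$.

We have not determined whether $N_r/\log(1/r)$ has a limit for even $p\ge4$. Junctions with $\eta_0=0$, and junctions of the kind found by Robbins, also remain to be treated.

## References

1. Jacobson, D. H., Lele, M. M., and Speyer, J. L., "New Necessary Conditions of Optimality for Control Problems with State-Variable Inequality Constraints," Technical Report 597, Harvard University, 1969; also J. Math. Anal. Appl., Vol. 35, pp. 255–284, 1971.
2. Robbins, H., "Junction Phenomena for Optimal Control with State-Variable Inequality Constraints of Third Order," J. Optim. Theory Appl., Vol. 31, pp. 85–99, 1980.
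3. Bonnans, J. F., and Hermant, A., "Stability and Sensitivity Analysis for Optimal Control Problems with a First-Order State Constraint and Application to Continuation Methods," ESAIM Control Optim. Calc. Var., Vol. 14, pp. 825–863, 2008.
4. Hermant, A., "Homotopy Algorithm for Optimal Control Problems with a Second-Order State Constraint," Appl. Math. Optim., Vol. 61, pp. 85–127, 2010.
5. Kelley, H. J., "Method of Gradients," in Optimization Techniques (ed. G. Leitmann), Academic Press, New York, 1962.
6. Hartl, R. F., Sethi, S. P., and Vickson, R. G., "A Survey of the Maximum Principles for Optimal Control Problems with State Constraints," SIAM Review, Vol. 37, pp. 181–218, 1995.
7. Bonnans, J. F., and Hermant, A., "Second-Order Analysis for Optimal Control Problems with Pure State Constraints and Mixed Control-State Constraints," Ann. Inst. H. Poincaré Anal. Non Linéaire, Vol. 26, pp. 561–598, 2009.
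8. Russell, D. L., "Penalty Functions and Bounded Phase Coordinate Control," SIAM J. Control, Vol. 2, pp. 409–422, 1965.
9. Lele, M. M., and Jacobson, D. H., "A Proof of the Convergence of the Kelley-Bryson Penalty Function Technique for State-Constrained Control Problems," J. Math. Anal. Appl., Vol. 26, pp. 163–169, 1969.
10. Hintermüller, M., Schiela, A., and Wollner, W., "The Length of the Primal-Dual Path in Moreau–Yosida-Based Path-Following Methods for State Constrained Optimal Control," SIAM J. Optim., Vol. 24, pp. 108–126, 2014.
11. Tsai, N.-C., and Westmann, R. A., "Beam on Tensionless Foundation," J. Eng. Mech. Div. ASCE, Vol. 93, No. 5, pp. 1–12, 1967.
12. Lin, L., and Adams, G. G., "Beam on Tensionless Elastic Foundation," J. Eng. Mech., Vol. 113, pp. 542–553, 1987.
13. Berchio, E., Ferrero, A., Gazzola, F., and Karageorgis, P., "Qualitative Behavior of Global Solutions to Some Nonlinear Fourth Order Differential Equations," J. Differential Equations, Vol. 251, pp. 2696–2727, 2011.
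14. Wilson, S. D. R., and Jones, A. F., "The Entry of a Falling Film into a Pool and the Air-Entrainment Problem," J. Fluid Mech., Vol. 128, pp. 219–230, 1983.
15. Cuesta, C. M., and Velázquez, J. J. L., "Analysis of Oscillations in a Drainage Equation," SIAM J. Math. Anal., Vol. 44, pp. 1588–1616, 2012.
16. Bernis, F., "Compactness of the Support in Convex and Nonconvex Fourth Order Elasticity Problems," Nonlinear Anal., Vol. 6, pp. 1221–1243, 1982.
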